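\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Near-optimal relative localization with a graph-independent expected number of broadcasts per sensor}
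\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In relative localization, sensors estimate their own states from noisy differences with their neighbors and from prior information. The gradient algorithm for this problem is nearly optimal after a number of iterations that does not grow with the number of sensors, but that does grow with their degrees. We ask how many times a sensor really has to transmit. Let $\sigma^2$ and $\nu^2$ be the noise and prior variances. We give a linear randomized algorithm whose network-averaged mean square error is within a factor $1+\eps$ of that of the best centralized linear estimator, and in which each sensor broadcasts an expected $O((1+\nu/\sigma)\log(2/\eps))$ real numbers. The constant is the same for all simple graphs, whatever their size and degrees. The algorithm assumes a common clock, reliable broadcasts, and a known upper bound on the degrees. For $\sigma\le\nu$ and $\eps\le10^{-4}$, this order is optimal among algorithms whose transmission schedules are independent, identically distributed, and independent of the data: a cycle with Gaussian data already requires it.
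\end{abstract}

\section{Introduction}
This paper concerns the amount of communication needed for relative localization. Each node of a graph has an unknown scalar state, each edge carries a noisy measurement of the difference between two states, and every node has to estimate its own state by talking to its neighbors.

Rossi, Frasca and Fagnani~\cite{RFF13} proposed a regularized gradient algorithm for this problem. They proved that its mean square error is within a factor $1+\eps$ of the optimum after $\frac\alpha2\log\frac{2\alpha}{\eps}$ iterations, and concluded that only limited cooperation is useful. Here $\alpha=1/(\tau\gamma)$, where $\tau$ is the step size and $\gamma=\sigma^2/\nu^2$ is the ratio of the noise variance to the prior variance. The graph does not appear in this bound, but it constrains the step size: their condition $\tau\le1/(d_{\max}+\gamma)$ gives $\alpha\ge1+d_{\max}/\gamma$, where $d_{\max}$ is the largest degree. Every sensor transmits at every iteration, so the guaranteed amount of cooperation grows with the density of the network. We ask whether this growth can be avoided:
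\begin{quote}
\emph{Is there a number of transmissions per sensor, depending only on $\gamma$ and $\eps$, which suffices on every graph?}
\end{quote}

\subsection*{Contribution}
We answer positively for simple graphs, counting the expected number of scalars that a sensor broadcasts to its neighborhood. Our main result, Theorem~\ref{thm:main}, attains the accuracy required in~\cite{RFF13} with
\[
C\Big(1+\frac1{\sqrt\gamma}\Big)\log\frac2\eps
\]
expected broadcasts per sensor, where $C$ is an absolute constant. The algorithm is linear, and the sensors decide when to transmit by tossing independent coins. They share a clock and an upper bound on the degrees, whose value does not affect the estimate above.

Two lower bounds complete the picture. Theorem~\ref{thm:lower} shows that, for $\gamma\le1$ and $\eps\le10^{-4}$, the same order is necessary on a long cycle with Gaussian data. It covers all algorithms with independent, identically distributed and data-independent schedules, even nonlinear ones with messages of unlimited size. In this class and range, therefore, the cycle is the hardest graph up to a constant factor. Proposition~\ref{prop:sync} shows that the usual algorithms do depend on the degree. For $\gamma=2$ and small $\eps$, there are $d$-regular graphs on which the gradient algorithm needs order $d$ broadcasts per sensor, and a polynomial acceleration which works on all $d$-regular graphs needs at least order $\sqrt d$.

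The algorithm has two ingredients. The first is a routine which reduces the error of a regularized Laplacian system by a constant factor, at a cost independent of the degrees. It combines broadcast gossip with standard tools of stochastic optimization. By itself it leaves an additional $\log d_{\max}$ in the bound, because the ratio between the initial and the target error grows with the degrees. The second ingredient, which is the main new idea, removes this term. The early iterations are run with only a small fraction of the sensors transmitting, and they combine two different estimates of the same residual.

\subsection*{Related Literature}
The optimal error of estimation from relative measurements is described through effective resistances in~\cite{BH07}, and the gradient analysis of~\cite{RFF13} is extended to weighted graphs in~\cite{RFF17}. Chebyshev acceleration reduces the number of synchronous iterations to the square root of the condition number, up to logarithms (see, e.g.,~\cite{SBBLM}); here this means $\sqrt{1+d_{\max}/\gamma}$. Randomized localization algorithms based on pairwise exchanges appear in~\cite{FZ12,RFTI}, and pairwise gossip is accelerated in~\cite{LRR}. In such schemes a sensor deals with its neighbors one at a time. An asynchronous localization algorithm with exponential convergence is given in~\cite{CTCS}. We know of no earlier bound on the transmissions per sensor which is uniform over all degrees.

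Several of our tools are borrowed. The basic iteration is the broadcast gossip of~\cite{AYSS} with an input, averaged over time as in~\cite{RFTI}. Broadcast gossip does not preserve averages~\cite{FF10,WR13}, and this defect is the reason for our second estimate of the residual. The proof of Proposition~\ref{prop:gossip} follows the analysis of variance-reduced stochastic gradient~\cite{JZ13}. Proposition~\ref{prop:solver} is Nesterov's acceleration under multiplicative noise, as in~\cite{VBS19}. Geometrically decreasing regularization and geometrically growing samples are used in optimization in~\cite{AH16} and~\cite{FGKS}, respectively. We give full proofs of the versions that we need.

\subsection*{Paper organization}
Section~\ref{sect:problem} describes the estimation problem and the communication model, and Section~\ref{sect:algo} presents the algorithm. Its error and cost are bounded in Section~\ref{sect:analysis}. Section~\ref{sect:lower} contains the lower bounds, and Section~\ref{sect:conclusion} discusses limitations.

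\subsection*{Notation}
Boldface letters stand for vectors, $\1$ is the vector of ones, and $i\sim j$ means that $i$ and $j$ are neighbors. We write $\|\zz\|$ for the Euclidean norm and $\|\zz\|_M^2=\zz^\top M\zz$. The symbol $\preceq$ is the semidefinite order. Constants hidden in $O(\cdot)$ are absolute.

\section{The relative localization problem}\label{sect:problem}
Let $\G$ be an undirected graph with $N$ nodes, degrees $d_i$ and adjacency matrix $W$. Fix an orientation of the edges, let $A$ be the edge-node incidence matrix, and let $L=A^\top A$ be the Laplacian. As in~\cite{RFF13}, the state $\bar\xx$ is random with known mean $\xx_0$ and covariance $\nu^2I$, and the measurements are
\[
\bb=A\bar\xx+\vv n .
\]
The noise $\vv n$ is independent of $\bar\xx$, with zero mean and covariance $\sigma^2I$. We set $\gamma=\sigma^2/\nu^2>0$ and, for $\beta>0$,
\[
J_\beta=L+\beta I,\qquad D_\beta=\mathrm{diag}(d_i+\beta),\qquad P_\beta=D_\beta^{-1}W=I-D_\beta^{-1}J_\beta .
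\]
The performance of an estimate $\hat\xx$ is $H(\hat\xx)=\frac1N\E\|\hat\xx-\bar\xx\|^2$, where the expectation includes any randomness in the algorithm. The best affine estimate and its performance are
\[
\xx^*=J_\gamma^{-1}(A^\top\bb+\gamma\xx_0),\qquad H_\infty=\frac{\sigma^2R}{N},\qquad\text{where } R=\tr J_\gamma^{-1}
\]
(see Proposition~\ref{prop:moments}). For Gaussian data, $\xx^*$ is the best among all estimates. We call $\hat\xx$ \emph{$\eps$-optimal} if $H(\hat\xx)<(1+\eps)H_\infty$.

Initially, sensor $i$ knows the $i$th entry of $\xx_0$, the measurements on its edges, and the parameters of the algorithm. An algorithm runs for finitely many time slots. In each slot, a sensor either is silent or \emph{broadcasts} one real number, computed from its data and from what it has heard in earlier slots. All its neighbors receive the number and know along which edge it came.

Let $\cT_i$ be the set of slots in which $i$ broadcasts. We call an algorithm \emph{uncoordinated} if the sets $\cT_i$ are independent, identically distributed, and jointly independent of $(\bar\xx,\vv n)$. Its \emph{cost} is $\E|\cT_i|$, which is the same for every sensor. For instance, a synchronous algorithm with $t$ iterations is uncoordinated and has cost $t$. An algorithm is \emph{linear} if, given the sets $\cT_i$, all messages and outputs are linear functions of $(\bb,\xx_0)$.

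\section{Definition of the algorithm}\label{sect:algo}
The parameters are $\gamma$, an accuracy $\eps\in(0,1)$, and an upper bound $d\ge1$ on the degrees. The algorithm tracks the over-regularized estimates
\[
\xx^{(\beta)}=J_\beta^{-1}(A^\top\bb+\beta\xx_0)
\]
while $\beta$ decreases towards $\gamma$. For every node-indexed vector below, sensor $i$ holds the $i$th entry.

To \emph{sample at rate $p$} means to draw fresh independent Bernoulli variables $\chi_i$ with mean $p$. Sensor $i$ is \emph{active} if $\chi_i=1$. When the active sensors broadcast their entries of $\zz$, every sensor, active or not, can compute its entry of $\hat L_p\zz$, where
\[
(\hat L_p\zz)_i=\frac1p\sum_{j\sim i}\chi_j\,(z_i-z_j).
\]

\subsection{Two routines for the system $J_\beta\zz=\rr$}
Given $\beta>0$ and $\theta\in(0,1)$, set
\[
q=\frac\theta{16},\qquad\tau=\min\Big\{q,\frac1{2d+\beta}\Big\},\qquad p=\frac\tau q,\qquad T=\Big\lceil\frac4{\theta\tau\beta}\Big\rceil .
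\]
The first routine starts from $\zz[0]=\0$, samples at rate $p$ in each slot, and iterates
\begin{equation}\label{eq:gossip}
\zz[t+1]=\zz[t]+\tau\big(\rr-\beta\zz[t]-\hat L_p\zz[t]\big).
\end{equation}
It returns $\cB_{\beta,\theta}\,\rr=\frac1T\sum_{t=0}^{T-1}\zz[t]$.

The second routine is denoted by $\cS_\beta$. If $\beta\ge1$, it is $\cB_{\beta,\theta}$ with $\theta=2^{-10}$. If $\beta<1$, it sets $a=\sqrt\beta/4$, starts from $\zz=\vv v=\0$, repeats $\lceil8/a\rceil$ times the update
\begin{equation}\label{eq:accel}
\begin{aligned}
\vv c&=\frac{\zz+a\vv v}{1+a},&\qquad \vv g&=\cB_{1,1/4}(J_\beta\vv c-\rr),\\
\zz^+&=\vv c-\vv g,&\vv v^+&=(1-a)\vv v+a\vv c-\frac{2a}\beta\,\vv g,
\end{aligned}
\end{equation}
and returns $\zz$. To compute $J_\beta\vv c$, every sensor broadcasts once.

\subsection{The main iteration}
In two initial slots, all sensors broadcast first $\xx_0$ and then the Jacobi iterate
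\[
\xx_1=\xx_0+D_\gamma^{-1}A^\top(\bb-A\xx_0).
\]
Each sensor stores its neighbors' entries of $\xx_1$. Let $s_k=2^k\gamma\sqrt\eps/3$, and let $k_0$ be the least index with $s_{k_0}\ge d+\gamma$. Starting from $\xx=\xx_0$, the algorithm performs one \emph{stage} $\xx\mapsto\xx^+$ for each of $s=s_{k_0},\dots,s_1,s_0$, and outputs the last iterate $\hat\xx$.

Within a stage we set $\beta=\gamma+s$, drop the index $\beta$ from $J$, $D$ and $P$, and define
\[
\yy=A^\top(\bb-A\xx),\qquad\hh=\beta(\xx-\xx_0).
\]
Since $P^\top=I-JD^{-1}$, we have
\begin{equation}\label{eq:split}
\xx^{(\beta)}=\xx+J^{-1}(\yy-\hh)=\xx+D^{-1}\yy+J^{-1}(P^\top\yy-\hh).
\end{equation}
The two expressions lead to two kinds of stage.

\medskip\noindent\emph{Full stage, used if $s<\max\{\gamma,48^2\}$.} All sensors broadcast $\xx$, and
\[
\xx^+=\xx+\cS_\beta(\yy-\hh).
\]

\noindent\emph{Sampled stage, used if $s\ge\max\{\gamma,48^2\}$.} Sample at rate $p=48/\sqrt s$, and let the active sensors broadcast $\xx$. Let $\Xi$ be the diagonal edge-indexed matrix with entry $\chi_i\chi_j/p^2$ at the edge $\{i,j\}$. The sensors can now compute
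\[
\tilde\yy=A^\top(\bb-A\xx_1)-\hat L_p(\xx-\xx_1),\qquad\hat\yy=A^\top\Xi\,(\bb-A\xx).
\]
Next, each active sensor broadcasts $\hat y_i/(d_i+\beta)$. As $\hat\yy$ vanishes at inactive sensors, every sensor obtains its entry of $P^\top\hat\yy=WD^{-1}\hat\yy$ by adding up what it hears. The update is
\begin{equation}\label{eq:sampled}
\xx^+=\xx+D^{-1}\tilde\yy+\cS_\beta(P^\top\hat\yy-\hh).
\end{equation}

\begin{remark}[Why two estimates]
Both $\tilde\yy$ and $\hat\yy$ are unbiased estimates of $\yy$, but they have different defects. The error of $\tilde\yy$ need not sum to zero, so it excites the directions in which $J^{-1}$ is largest. In~\eqref{eq:sampled} it is multiplied only by $D^{-1}$. The error of $\hat\yy$ is a sum of exchanges along edges, but it is concentrated on a few sensors. In~\eqref{eq:sampled} it is first spread out by $P^\top$.
\end{remark}

\section{Analysis}\label{sect:analysis}
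The following assumption holds throughout this section.
\begin{assumption}\label{ass}
The graph $\G$ has no loops or parallel edges, and its degrees are at most $d$.
\end{assumption}
Thus $L\preceq2dI$ and, for every fixed $\zz$,
\begin{equation}\label{eq:var}
\E\,\hat L_p\zz=L\zz,\qquad\E\big(\hat L_p\zz-L\zz\big)_i^2\le\frac1p\sum_{j\sim i}(z_i-z_j)^2 .
\end{equation}
Set $\omega_i=1/(d_i+\gamma)$. Since $(J_\gamma^{-1})_{ii}\ge1/(J_\gamma)_{ii}=\omega_i$ and $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$, we have
\begin{equation}\label{eq:omega}
\sum_i\sum_{j\sim i}\omega_i\omega_j\le\sum_id_i\omega_i^2\le\sum_i\omega_i\le R .
\end{equation}

\subsection{Properties of the optimal estimate}
The statistical model enters the analysis only through the following standard facts.
\begin{proposition}[Second moments]\label{prop:moments}
Let $\uu=\xx^*-\xx_0$ and $\ff^*=\bb-A\xx^*$. Then
\[
\E\,\uu\uu^\top=\nu^2LJ_\gamma^{-1}\preceq\nu^2I,\qquad\E\,\ff^*\ff^{*\top}\preceq\sigma^2I .
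\]
If $\hat\xx$ is an affine function of $\bb$ with coefficients independent of $(\bar\xx,\vv n)$, then
\begin{equation}\label{eq:pyth}
\E\|\hat\xx-\bar\xx\|^2=\sigma^2R+\E\|\hat\xx-\xx^*\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
The vector $\boldsymbol\eta=\bb-A\xx_0$ has zero mean and covariance $\nu^2\Sigma$, where $\Sigma=AA^\top+\gamma I$. From $A^\top\Sigma=J_\gamma A^\top$ we get $\uu=J_\gamma^{-1}A^\top\boldsymbol\eta=A^\top\Sigma^{-1}\boldsymbol\eta$ and $\ff^*=\gamma\Sigma^{-1}\boldsymbol\eta$. Their covariances are $\nu^2LJ_\gamma^{-1}$ and $\gamma^2\nu^2\Sigma^{-1}\preceq\sigma^2I$. Moreover,
\[
\E\,\uu\boldsymbol\eta^\top=\nu^2A^\top=\E(\bar\xx-\xx_0)\boldsymbol\eta^\top,
\]
so the zero-mean vector $\xx^*-\bar\xx$ is uncorrelated with $\bb$. Its covariance is therefore $\nu^2I-\nu^2LJ_\gamma^{-1}=\sigma^2J_\gamma^{-1}$, and~\eqref{eq:pyth} follows by conditioning on the coefficients.
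\end{proof}

\subsection{Accuracy and cost of the routines}
In this subsection $\rr$ is fixed and $\ww=J_\beta^{-1}\rr$. Every call uses fresh samples, so the bounds also apply to random inputs, by conditioning.

\begin{proposition}[Broadcast routine]\label{prop:gossip}
The routine $\cB_{\beta,\theta}$ has cost at most $80/(\theta^2\beta)$, and
\[
\E\|\cB_{\beta,\theta}\,\rr-\ww\|_{J_\beta}^2\le\theta\,\|\ww\|_{J_\beta}^2 .
\]
\end{proposition}
\begin{proof}
Since $\theta\tau\beta\le1$, the cost is $pT\le5p/(\theta\tau\beta)=80/(\theta^2\beta)$. Write $J=J_\beta$ and $\ee[t]=\zz[t]-\ww$. By~\eqref{eq:gossip},
\[
\ee[t+1]=(I-\tau J)\ee[t]-\tau(\hat L_p-L)\zz[t].
\]
By~\eqref{eq:var}, conditionally on $\zz[t]$ the last term has zero mean, and its mean square norm is at most
\[
\frac{2\tau^2}p\,\zz[t]^\top L\zz[t]\le4q\tau\big(\|\ee[t]\|_J^2+\|\ww\|_J^2\big).
\]
As $\tau J\preceq I$, we have $(I-\tau J)^2\preceq I-\tau J$, and hence
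\[
\E\|\ee[t+1]\|^2\le\E\|\ee[t]\|^2-\tau(1-4q)\,\E\|\ee[t]\|_J^2+4q\tau\|\ww\|_J^2 .
\]
Summing over $t$ and using $\|\ee[0]\|^2\le\|\ww\|_J^2/\beta$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\E\|\ee[t]\|_J^2\le\frac{(\tau\beta T)^{-1}+4q}{1-4q}\,\|\ww\|_J^2\le\frac{\theta/2}{3/4}\,\|\ww\|_J^2 .
\]
Convexity of the squared norm gives the claim.
\end{proof}

\begin{proposition}[Accelerated routine]\label{prop:solver}
For every $\beta>0$, the routine $\cS_\beta$ has cost $O(1/\sqrt\beta)$, lasts $O(1+d/\sqrt\beta)$ slots, and satisfies
\[
\E\|\cS_\beta\rr-\ww\|_{J_\beta}^2\le2^{-10}\,\|\ww\|_{J_\beta}^2 .
\]
\end{proposition}
\begin{proof}
For $\beta\ge1$, this follows from Proposition~\ref{prop:gossip} and $T=O(1+d/\beta)$. Let $\beta<1$. There are $O(1/\sqrt\beta)$ updates~\eqref{eq:accel}, each with cost $O(1)$ and duration $O(d)$. It remains to bound the error.

The matrix $\bar B=\E\,\cB_{1,1/4}$ is a polynomial in $L$, as one sees by taking expectations in~\eqref{eq:gossip}. By Proposition~\ref{prop:gossip} and Jensen's inequality, the eigenvalues of $\bar BJ_1$ lie in $[\frac12,\frac32]$. Hence $M=\bar B^{-1}$ is positive definite and $M\preceq2J_1$. With $\mu=\beta/2$,
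\begin{equation}\label{eq:order}
\mu M\preceq\beta J_1\preceq J_\beta\preceq J_1 .
\end{equation}
Define $F(\zz)=\frac12\|\zz-\ww\|^2_{J_\beta}$ and $V=F(\zz)+\frac\mu2\|\vv v-\ww\|_M^2$. Condition on $(\zz,\vv v)$, and put $\nabla=J_\beta\vv c-\rr=\nabla F(\vv c)$ and $\Gamma=\|\nabla\|^2_{J_1^{-1}}$. Then
\[
M\,\E\vv g=\nabla,\qquad\E\|\vv g-J_1^{-1}\nabla\|_{J_1}^2\le\tfrac14\Gamma,\qquad\E\|\vv g\|_M^2\le2\big(\tfrac32\big)^2\Gamma=\tfrac92\Gamma .
\]
Using $J_\beta\preceq J_1$ and completing the square,
\begin{equation}\label{eq:descent}
\E F(\zz^+)\le F(\vv c)-\tfrac12\Gamma+\tfrac12\E\|\vv g-J_1^{-1}\nabla\|^2_{J_1}\le F(\vv c)-\tfrac38\Gamma .
\end{equation}
Now write $\vv v^+-\ww=\vv k-\frac a\mu\vv g$, with $\vv k=(1-a)(\vv v-\ww)+a(\vv c-\ww)$. Convexity and~\eqref{eq:order} give
\[
\tfrac\mu2\|\vv k\|_M^2\le(1-a)\tfrac\mu2\|\vv v-\ww\|_M^2+aF(\vv c).
\]
Since $a(\vv v-\vv c)=\vv c-\zz$, we have $a\vv k=(1-a)(\vv c-\zz)+a(\vv c-\ww)$, and so
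\[
a\nabla^\top\vv k\ge(1-a)\big(F(\vv c)-F(\zz)\big)+2aF(\vv c).
\]
As $a^2/(2\mu)=1/16$, it follows that
\[
\tfrac\mu2\E\|\vv v^+-\ww\|_M^2=\tfrac\mu2\|\vv k\|_M^2-a\nabla^\top\vv k+\tfrac1{16}\E\|\vv g\|_M^2\le(1-a)V-F(\vv c)+\tfrac9{32}\Gamma .
\]
Adding~\eqref{eq:descent} yields $\E V^+\le(1-a)V$. Initially $V\le2F(\0)$ by~\eqref{eq:order}, so the output satisfies $\E F(\zz)\le2\mathrm e^{-8}F(\0)\le2^{-10}F(\0)$.
\end{proof}

\subsection{Mean-square performance of one stage}
For a random vector $\zz$ and $s>0$, define
\[
\rms{\zz}_s=\big(\E\|\zz\|^2_{J_{\gamma+s}}\big)^{1/2},\qquad m_s=s\,\nu\sqrt R .
\]
The next result is the core of the paper. A sampled stage obeys the same bound as a full one, on every graph, although its cost is only $O(1/\sqrt s)$.

\begin{proposition}[Contraction]\label{prop:stage}
Every stage, full or sampled, satisfies
\[
\rms{\xx^+-\xx^*}_s\le\tfrac14\rms{\xx-\xx^*}_s+\tfrac54m_s .
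\]
\end{proposition}
\begin{proof}
We drop the index $s$ and write $\ee=\xx-\xx^*$ and $U=\rms{\ee}+m$. The claim is that $\rms{\xx^+-\xx^*}\le m+U/4$. Since $\xx^{(\beta)}-\xx^*=-sJ^{-1}\uu$, Proposition~\ref{prop:moments} gives
\begin{equation}\label{eq:bias}
\rms{\xx^{(\beta)}-\xx^*}\le s\nu\sqrt{\tr J^{-1}}\le m,\qquad\text{and so}\qquad\rms{\xx^{(\beta)}-\xx}\le U .
\end{equation}
It thus suffices to prove $\rms{\xx^+-\xx^{(\beta)}}\le U/4$. For a full stage, Proposition~\ref{prop:solver} gives the bound $U/32$.

Consider a sampled stage. By~\eqref{eq:split} and~\eqref{eq:sampled},
\[
\xx^+-\xx^{(\beta)}=\underbrace{D^{-1}(\tilde\yy-\yy)}_{\Delta_1}+\underbrace{J^{-1}P^\top(\hat\yy-\yy)}_{\Delta_2}+\underbrace{(\cS_\beta-J^{-1})(P^\top\hat\yy-\hh)}_{\Delta_3}.
\]
We have $0\prec J\preceq2D$. Hence the matrix
\[
J^{1/2}PJ^{-1/2}=J^{-1/2}P^\top J^{1/2}=I-J^{1/2}D^{-1}J^{1/2}
\]
is symmetric with norm at most one. Consequently $J^{-1}P^\top=PJ^{-1}$ and, for all $\zz$,
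\begin{equation}\label{eq:P}
\|P\zz\|_J\le\|\zz\|_J,\qquad\|P^\top\zz\|_{J^{-1}}\le\|\zz\|_{J^{-1}}\le\frac{\|\zz\|}{\sqrt\beta},\qquad\|D^{-1}\zz\|_J^2\le2\|\zz\|_{D^{-1}}^2 .
\end{equation}
The choices $p=48/\sqrt s$ and $s\ge\max\{\gamma,48^2\}$ imply
\begin{equation}\label{eq:p}
p\le1,\qquad\beta\le2s,\qquad\frac1{p\sqrt\beta}\le\frac1{48},\qquad\frac{\max\{\nu,\sigma\}\sqrt R}p\le\frac m{48}.
\end{equation}

\emph{Bound on $\Delta_1$.} Define the seminorm
\[
|\zz|_*^2=\sum_i\frac1{d_i+\beta}\sum_{j\sim i}(z_i-z_j)^2 .
\]
Since $\tilde\yy-\yy=-(\hat L_p-L)(\xx-\xx_1)$, equations~\eqref{eq:var} and~\eqref{eq:P} give $\rms{\Delta_1}^2\le\frac2p\E|\xx-\xx_1|_*^2$. From $\xx_1=\xx_0+D_\gamma^{-1}J_\gamma\uu=\xx^*-P_\gamma\uu$ we get $\xx-\xx_1=\ee+P_\gamma\uu$. The first summand satisfies $|\ee|_*^2\le\frac2\beta\|\ee\|_J^2$.

Row $i$ of $P_\gamma$ is nonnegative and has squared norm $d_i\omega_i^2\le\omega_i$. Thus the difference of rows $i$ and $j$ has squared norm at most $\omega_i+\omega_j$. By Proposition~\ref{prop:moments} and~\eqref{eq:omega},
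\[
\E|P_\gamma\uu|_*^2\le\nu^2\sum_i\sum_{j\sim i}\omega_i(\omega_i+\omega_j)\le2\nu^2R .
\]
The triangle inequality, $\sqrt p\ge p$ and~\eqref{eq:p} now give
\[
\rms{\Delta_1}\le\frac2{\sqrt{p\beta}}\rms{\ee}+\frac{2\nu\sqrt R}{\sqrt p}\le\frac U{24}.
\]

\emph{Bound on $\Delta_2$.} Let $X=J^{-1/2}P^\top A^\top(\Xi-I)$. Then $\|\Delta_2\|_J=\|X\ff^*-XA\ee\|$, and $X$ is independent of $(\ff^*,\ee)$. Since $\E(\Xi-I)^2\preceq p^{-2}I$ and $L\preceq J$, Proposition~\ref{prop:moments} and~\eqref{eq:omega} yield
\begin{equation}\label{eq:noise}
\E\|X\ff^*\|^2\le\sigma^2\,\E\tr(XX^\top)\le\frac{\sigma^2}{p^2}\tr(J^{-1}P^\top JP)=\frac{\sigma^2}{p^2}\tr(P^2)\le\frac{\sigma^2R}{p^2}.
\end{equation}
To treat $XA\ee$, we show that every fixed edge-indexed vector $\ff$ satisfies
\begin{equation}\label{eq:fixed}
\E\|X\ff\|^2\le\frac{10}{p^2\beta}\|\ff\|^2 .
\end{equation}
Put $\zeta_i=\chi_i/p-1$, so that $\E\zeta_i=0$ and $\E\zeta_i^2\le1/p$. The entry of $\Xi-I$ at the edge $\{i,j\}$ is $\zeta_i+\zeta_j+\zeta_i\zeta_j$. Let $\vv a_{ij}^\top$ and $f_{ij}$ denote the row of $A$ and the entry of $\ff$ at that edge. Then
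\[
A^\top(\Xi-I)\ff=\sum_i\zeta_i\,\vv t_i+\sum_{\text{edges }\{i,j\}}\zeta_i\zeta_jf_{ij}\vv a_{ij},\qquad\text{where }\vv t_i=\sum_{j\sim i}f_{ij}\vv a_{ij}.
\]
The random coefficients in this expansion are mutually orthogonal. We can write $\vv t_i=(\1^\top\vv g_i)\boldsymbol\delta_i-\vv g_i$, where $\boldsymbol\delta_i$ is the $i$th coordinate vector, and $\vv g_i$ has entries $\pm f_{ij}$ at the neighbors $j$ of $i$ and zeros elsewhere. Observe that
\[
|\1^\top\vv g_i|\,\|P^\top\boldsymbol\delta_i\|\le\sqrt{d_i}\,\|\vv g_i\|\,\frac{\sqrt{d_i}}{d_i+\beta}\le\|\vv g_i\|.
\]
Together with~\eqref{eq:P}, this gives $\|P^\top\vv t_i\|_{J^{-1}}\le2\|\vv g_i\|/\sqrt\beta$. Also $\sum_i\|\vv g_i\|^2=2\|\ff\|^2$ and $\|P^\top\vv a_{ij}\|_{J^{-1}}^2\le2/\beta$. Therefore
\[
\E\|X\ff\|^2\le\Big(\frac8{p\beta}+\frac2{p^2\beta}\Big)\|\ff\|^2,
\]
which proves~\eqref{eq:fixed}. We apply it to $\ff=A\ee$, for which $\|\ff\|\le\|\ee\|_J$. With~\eqref{eq:noise} and~\eqref{eq:p} we get
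\[
\rms{\Delta_2}\le\frac{\sqrt{10}}{p\sqrt\beta}\rms{\ee}+\frac{\sigma\sqrt R}p\le\frac U{12}.
\]

\emph{Bound on $\Delta_3$.} By Proposition~\ref{prop:solver}, $\rms{\Delta_3}\le\rms{\ww}/32$, where
\[
\ww=J^{-1}(P^\top\hat\yy-\hh)=\Delta_2+P(\xx^{(\beta)}-\xx)-D^{-1}\hh .
\]
We have $\hh=\beta\ee+\beta\uu$, with $\|\beta\ee\|^2_{D^{-1}}\le\beta\|\ee\|^2\le\|\ee\|_J^2$. By Proposition~\ref{prop:moments} and~\eqref{eq:omega}, $\E\|\beta\uu\|_{D^{-1}}^2\le\beta^2\nu^2R\le4m^2$. Hence~\eqref{eq:bias} and~\eqref{eq:P} give
\[
\rms{\ww}\le\frac U{12}+U+\sqrt2\,\big(\rms{\ee}+2m\big)\le4U,
\]
and $\rms{\Delta_3}\le U/8$. Since $\frac1{24}+\frac1{12}+\frac18=\frac14$, the proof is complete.
\end{proof}

\subsection{Number of broadcasts}
\begin{theorem}[Universal bound on the cost]\label{thm:main}
There is an absolute constant $C$ with the following property. For all $\gamma>0$, $\eps\in(0,1)$ and $d\ge1$, the algorithm of Section~\ref{sect:algo} is linear and uncoordinated, and its output is $\eps$-optimal on every graph satisfying Assumption~\ref{ass}. The expected number of broadcasts of each sensor is at most
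\[
C\Big(1+\frac1{\sqrt\gamma}\Big)\log\frac2\eps,
\]
and the algorithm lasts at most $C(1+d/\sqrt\gamma)\log(2/\eps)$ slots.
\end{theorem}
\begin{proof}
The algorithm is linear and uncoordinated by construction. We claim that $\rms{\xx-\xx^*}_s\le5m_s$ at the beginning of stage $s$. In the first stage, $s\ge d+\gamma$, so $R\ge N/s$ by~\eqref{eq:omega}, and
\[
\rms{\xx_0-\xx^*}_s^2\le\nu^2\tr J_{\gamma+s}\le2\nu^2Ns\le2m_s^2 .
\]
If the claim holds at stage $s$, then Proposition~\ref{prop:stage} gives
\[
\rms{\xx^+-\xx^*}_{s/2}\le\rms{\xx^+-\xx^*}_s\le\tfrac52m_s=5m_{s/2},
\]
and the claim follows by induction. After the last stage, where $s_0=\gamma\sqrt\eps/3$,
\[
\E\|\hat\xx-\xx^*\|^2\le\frac1\gamma\rms{\hat\xx-\xx^*}_{s_0}^2\le\frac{25}{4\gamma}s_0^2\nu^2R=\frac{25}{36}\,\eps\,\sigma^2R .
\]
By~\eqref{eq:pyth}, $\hat\xx$ is $\eps$-optimal.

We now count broadcasts. The initialization costs $2$. Apart from its call to $\cS_\beta$, a stage with $s\ge\gamma$ costs $96/\sqrt s$ if it is sampled, and $1\le48/\sqrt s$ if it is full. By Proposition~\ref{prop:solver}, its total cost is $O(1/\sqrt s)$. These costs form a geometric series with sum $O(1/\sqrt\gamma)$, however large $d$ is. There are $O(\log(2/\eps))$ stages with $s<\gamma$, and each costs $O(1+1/\sqrt\gamma)$. This proves the bound on the cost.

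Finally, a stage lasts $O(1+d/\sqrt{\gamma+s})$ slots. The number of stages with $s\ge\gamma$ is at most $2+\log_2(1+d/\gamma)=O(1+d/\sqrt\gamma)$. The bound on the duration follows by the same summation.
\end{proof}

\section{Lower bounds and comparison with~\cite{RFF13}}\label{sect:lower}
We first show that the dependence on $\gamma$ and $\eps$ in Theorem~\ref{thm:main} has the right order when the measurements are at least as accurate as the prior and $\eps$ is small.

\begin{theorem}[Cost on a cycle]\label{thm:lower}
Let $\bar\xx$ and $\vv n$ be Gaussian, let $0<\eps<1/2$, and set $\ell=\gamma^{-1/2}\log\frac1{2\eps}$. On a cycle with $N\ge2\ell$ nodes, every uncoordinated algorithm with an $\eps$-optimal output has cost at least $(\ell-7)/11$. This remains true if the algorithm is nonlinear and a broadcast may contain arbitrarily many numbers.
\end{theorem}
\begin{proof}
Let $K$ be the cost and $\rho=\lceil2\mathrm eK\rceil+2$. Since $2\rho+1\le11K+7$, it suffices to derive a contradiction from $2\rho+1\le\ell$. Fix any sensor, label it $0$, and label the others by their signed position on the cycle.

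The data of a sensor at distance at least $\rho$ can influence the output of $0$ only if there are slots $t_\rho<\dots<t_1$ with $t_j\in\cT_j$ for all $j$, or with $t_j\in\cT_{-j}$ for all $j$. Let $\pi_t=\Pr(t\in\cT_i)$, so that $\sum_t\pi_t=K$. Each of the two events has probability at most
\[
\sum_{t_\rho<\dots<t_1}\pi_{t_1}\cdots\pi_{t_\rho}\le\frac{K^\rho}{\rho!}\le\Big(\frac{\mathrm eK}\rho\Big)^\rho\le\frac14 .
\]
Hence, on an event of probability at least $1/2$ which is independent of the data, the output of $0$ uses only the measurements on the path with nodes $-\rho,\dots,\rho$.

For Gaussian data, the least mean square error attainable at $0$ from the measurements on a subgraph is $\sigma^2$ times the $(0,0)$ entry of the matrix $J_\gamma^{-1}$ of that subgraph. Define $\vartheta>0$ by $2\cosh\vartheta=2+\gamma$, so that $\vartheta\le\sqrt\gamma$. On the path, column $0$ of $J_\gamma^{-1}$ is proportional to $\cosh(\vartheta(\rho+\frac12-|j|))$. On the cycle it is proportional to $\cosh(\vartheta(\frac N2-|j|))$. With $\xi=\vartheta(\rho+\frac12)$, the two least errors are thus
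\[
H_{\rm path}=\sigma^2\frac{\coth\xi}{2\sinh\vartheta},\qquad H_\infty=\sigma^2\frac{\coth(\vartheta N/2)}{2\sinh\vartheta}.
\]
As $N\ge2(2\rho+1)$ and $2\xi\le\sqrt\gamma\,\ell$,
\[
\frac{H_{\rm path}}{H_\infty}\ge\frac{\coth\xi}{\coth2\xi}=1+\frac1{\cosh2\xi}\ge1+\mathrm e^{-2\xi}\ge1+2\eps .
\]
Every sensor therefore has mean square error at least $\frac12(H_\infty+H_{\rm path})\ge(1+\eps)H_\infty$, a contradiction.
\end{proof}

If $\gamma\le1$ and $\eps\le10^{-4}$, then $\ell>8.5$. In this range, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal cost of uncoordinated algorithms, in the worst case over simple graphs, is
\[
\Theta\Big(\frac\nu\sigma\log\frac1\eps\Big).
\]

We now turn to synchronous algorithms. A \emph{filter of order $t$} is an estimate
\[
\hat\xx=\xx_0+\phi(L)A^\top(\bb-A\xx_0),
\]
where $\phi$ is a polynomial of degree less than $t$. The $t$th iterate of the gradient algorithm of~\cite{RFF13},
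\[
\xx[t+1]=\xx[t]-\tau\big(J_\gamma\xx[t]-A^\top\bb-\gamma\xx_0\big),\qquad\xx[0]=\xx_0,
\]
has this form. So do the $t$th iterates of its momentum and Chebyshev variants. All of them cost $t$ broadcasts per sensor.

We shall use the following inequality of Ehlich--Zeller and Rivlin--Cheney, in the form given in~\cite{NS94}. Suppose that a real polynomial takes values in $[b_1,b_2]$ at the integers $0,\dots,m$, and that its derivative has modulus at least $c$ somewhere in $[0,m]$. Then its degree is at least $\sqrt{cm/(c+b_2-b_1)}$.

\begin{proposition}[Filters depend on the degree]\label{prop:sync}
Let $\gamma=2$, $\eps\le1/108$, and let $d\ge2$ be an integer.
\begin{enumerate}
\item There is a connected simple $d$-regular graph on which the gradient algorithm with any $0<\tau\le1/(d+\gamma)$ needs at least $(d+2)/6$ iterations to be $\eps$-optimal.
\item If one polynomial $\phi$ defines a filter of order $t$ which is $\eps$-optimal on all connected simple $d$-regular graphs, then $t\ge\sqrt{d/12}$.
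\end{enumerate}
\end{proposition}
\begin{proof}
For an integer $1\le k\le(d+1)/2$, join two cliques with $n=d+1-k$ nodes each by a $k$-regular bipartite graph. The result is $d$-regular. Its Laplacian has the eigenvalues $0$ and $2k$ on the vectors which are constant on each clique. The other $2n-2$ eigenvalues are at least $n$. Hence $R\le\frac12+\frac14+2<3$.

A filter satisfies $\hat\xx-\xx^*=-\psi(L)\uu$, where $\psi(\lambda)=1-(\lambda+2)\phi(\lambda)$ has degree at most $t$ and $\psi(-2)=1$. By Proposition~\ref{prop:moments}, $\eps$-optimality on this graph requires
\[
\nu^2\psi(2k)^2\frac{2k}{2k+2}<\eps\sigma^2R<6\eps\nu^2,
\]
and thus $|\psi(2k)|\le1/3$.

For the gradient algorithm, take $k=1$ and note that $\psi(2)=(1-4\tau)^t\ge1-4t/(d+2)$. This gives the first statement. For the second, consider the polynomial $j\mapsto\psi(4j-2)$. It equals $1$ at $0$ and lies in $[-\frac13,\frac13]$ at $1,\dots,m$, where $m=\lfloor(d+3)/4\rfloor\ge d/4$. The inequality above, with $b_1=-\frac13$, $b_2=1$ and $c=\frac23$, gives $t\ge\sqrt{m/3}\ge\sqrt{d/12}$.
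\end{proof}

\section{Conclusion}\label{sect:conclusion}
When cooperation is measured by the expected number of scalar broadcasts, the amount needed for near-optimal relative localization is bounded uniformly over all simple graphs. For uncoordinated algorithms with $\sigma\le\nu$ and small $\eps$, its worst-case order is $(\nu/\sigma)\log(1/\eps)$.

The result has some limitations. Our constants are very large, and we make no claim about practical performance. The number of slots, unlike the number of broadcasts, grows with the degree bound. The error is averaged over the sensors, as in~\cite{RFF13}, and messages are exact real numbers received without collisions. It remains open whether a graph-independent number of \emph{bits} suffices, and whether schedules designed for the given graph can remove the factor $\nu/\sigma$ on every graph.

\end{document}
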